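# POSTPONING NEW LOOPS PREVENTS STALLING IN GENERALIZED NETWORKS WITH POSITIVE MULTIPLIERS AND FAIR PRICING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The strongly convergent (SC) algorithm of Elam, Glover and Klingman solves generalized network problems with positive multipliers without cycling, but it can make exponentially many degenerate pivots in succession. We show that one change prevents this: a degenerate exchange that would create a new loop in the basis is executed only with a small probability. Suppose the network has $n$ nodes and $m$ arcs, the pricing rule examines every arc in each stage of $K$ steps, and the probability is $1/(6nK)$. Then each run of degenerate pivots ends after an expected $O(n^4mK^2\log^3m)$ pricing steps. The result has three features: (1) the bound is independent of the costs, capacities and multipliers, and loops that generate flow are allowed; (2) it holds for every such pricing rule, with no auxiliary problem solved and no reduced costs compared; and (3) the SC bases and the uniform convergence of the potentials are retained. Without the change, a run can be exponentially long even when $K=m$. We do not bound the number of nondegenerate pivots.

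## 1. INTRODUCTION

A generalized network (GN) problem is a linear program in which each arc multiplies the flow that passes through it by a constant. Primal extreme point methods for these problems spend much of their effort on degenerate pivots. Elam, Glover and Klingman [4] gave a rule for the outgoing arc, valid for positive multipliers, under which the node potentials move in one direction throughout a sequence of degenerate pivots. This *uniform convergence* excludes cycling. It does not exclude *stalling*, that is, an exponentially long degenerate sequence.

For pure networks, Cunningham [2] removed stalling by a mild condition on pricing. If every arc is examined once in each stage, a degenerate sequence lasts only $O(n)$ stages. Orlin [9] obtained a polynomial bound for the largest reduced cost rule, again for pure networks. The purpose of this paper is to obtain a result of Cunningham's kind for generalized networks. His statement does not carry over, as we show in Section 7. It is restored, with a larger polynomial and in expectation, if the exchanges that create loops are made rare.

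Two lines of earlier work bear on the question. The first bounds stalling in arbitrary linear programs. Kukharenko and Sanità [7] leave a nonoptimal vertex in linearly many pivots when an improving feasible direction is supplied, and Black, Kafer and Sanità [1] do the same along a supplied shadow edge. For a GN problem an improving direction can be found by solving a system with two variables per inequality [3, 6]. These pivot counts are much smaller than ours, but the direction must be computed first, and it then dictates the incoming arcs.

The second line concerns deterministic Markov decision processes, in which no arc has a multiplier above 1. Post and Ye [10] proved that the largest reduced cost rule is strongly polynomial for them. Hansen, Kaplan and Zwick [5] improved the bound to $O(m^3n^4\log^2n)$ pivots. Madani [8] gave a weakly polynomial method that releases the nodes one at a time. Zhong and Ye [12] showed that Howard's policy iteration is not polynomial. The preprint [13], which is closest in spirit to our method, obtains a strongly polynomial policy iteration by imposing a checkable condition on new cycles. As noted in [3], the analyses of [5, 10] rely on the multipliers being at most 1. That assumption is not available in a degenerate GN problem, because an arc that loses flow gains flow when it is traversed in reverse.

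The algorithm below differs from the SC algorithm by a single random test. Its main properties are that (1) degenerate sequences have strongly polynomial expected length for arbitrary positive multipliers; (2) the pricing order is arbitrary, provided that it is fair; and (3) with random pricing it becomes a memoryless rule that uses only the signs of the reduced costs and the outcome of the ratio test. To our knowledge, no polynomial bound on stalling was known for generalized networks under either of the last two conditions.

The proof borrows three ideas. The use of a path of the final basis in Remark 4 comes from [2]. The grouping of loops by the distance of their gain from 1 follows [10]. The elimination of arcs by splicing two cycles in Remark 7 adapts an argument of [3].

## 2. PROBLEM STATEMENT

The GN problem is

$$\text{Minimize } c^Tx\quad\text{subject to}\quad Ax=b,\quad 0\le x\le U ,$$

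where $U>0$, and entries of $U$ may be infinite. The matrix $A$ has $n\ge2$ rows (nodes) and $m\ge n$ columns (arcs), artificial arcs included. The column of an arc $e=(i,j)$ has $-1$ in row $i$ and a multiplier $a_e>0$ in row $j$.

We add a node $0$ that has no row. A surplus arc at $i$ is written $(i,0)$ and a slack arc is written $(0,i)$. Both have multiplier 1. All data may be arbitrary real numbers subject to these conditions.

We work with *labels* $y_i=-\pi_i$, where $\pi_i$ is the node potential of [4], and we put $y_0=0$. The reduced cost of $e=(i,j)$ is then

$$V_e=y_i-c_e-a_ey_j .$$

The arc is *profitable* if $V_e>0$, *satisfied* if $V_e\le0$, and *tight* if $V_e=0$.

## 3. BACKGROUND

The *mirror* of $e=(i,j)$ is the arc $(j,i)$ with multiplier $1/a_e$ and cost $-c_e/a_e$. Given a feasible flow, the *residual arcs* are the arcs below their upper bounds and the mirrors of the arcs above their lower bounds. There are at most $2m$ of them. A nonbasic arc contributes exactly one residual arc, and those contributed by a basic arc are tight. Degenerate pivots do not change the residual arcs.

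A *walk* is a directed walk of residual arcs, none of which leaves node 0. We identify an arc $e$ with the map $t\mapsto c_e+a_et$, and a walk $W=e_1\cdots e_\ell$ with the composition

$$W(t)=e_1(e_2(\cdots e_\ell(t)\cdots)).$$

This map is affine and increasing. The coefficient of $t$ is the *gain* $\gamma(W)$, which is the product of the multipliers. The empty walk is the identity map.

For a closed walk $Z$ at a node $v$, define

$$\varphi_Z(t)=t-Z(t),\qquad g(Z)=1-\gamma(Z).$$

We call $g(Z)$ the *slope* of $Z$. The walk is *violated at $t$* if $\varphi_Z(t)>0$, and simply *violated* if this holds for $t=y_v$. When $g(Z)>0$, the zero of $\varphi_Z$ is the *root* of $Z$, and $Z$ is violated exactly above its root.

A closed walk is *short* if it has at most $2n$ arcs and uses no residual arc more than twice. In particular, simple cycles are short.

We need the following lemma of Goemans, published by Radzik [11]; see also [3, Lemma 3.5]. Let $w\in\mathbb R_+^M$ and $x^1,\dots,x^J\in\{-1,0,1\}^M$. If $0<w^Tx^{i+1}\le\frac12w^Tx^i$ for all $i<J$, then $J=O(M\log M)$.

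**Remark 1:** Let $g_1,\dots,g_J$ be positive slopes of short closed walks, with $g_{i+1}\le g_i/2$. Then $J=O(m\log m)$.

**Proof:** The function $\lambda(g)=-\ln(1-g)$ is increasing and convex, and $\lambda(0)=0$. Hence $0<\lambda(g_{i+1})\le\lambda(g_i)/2$. Each $\lambda(g_i)$ is a combination of the $m$ numbers $|\ln a_e|$ with coefficients in $\{-2,\dots,2\}$. List each of these numbers twice and apply the lemma with $M=2m$. ∎

## 4. BASIS

### 4.1 Basis Structure

In [4], an SC basis is defined by two conditions. Every basic arc, oriented from a predecessor to its successor, has flow above its lower bound. Every loop other than a self-loop has loop factor less than 1.

Replacing each oriented basic arc by its mirror gives the form that we use. In an SC basis, each node $i\ne0$ has one outgoing basic residual arc, its *pointer*. Following the pointers from any node leads either to node 0 or to a *loop*, which is a simple cycle of gain less than 1. The self-loops of [4] appear here as pointers to node 0 and are not called loops.

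The pointers are tight. Hence the label of a node on a loop is the root of that loop, read as a closed walk at the node.

### 4.2 Exchange Steps

The *SC rule* for the outgoing arc examines the arcs whose flows change as flow is put on the incoming arc. If any blocking arc lies among those whose flows decrease, it takes the last such arc. Otherwise it takes the first blocking arc among those whose flows increase, beginning with the incoming arc. Directions and order refer to the predecessor orientation. We use only the following property.

**Theorem 1 [4, Theorem 3]:** If a profitable arc enters an SC basis and the outgoing arc is chosen by the SC rule, the new basis is an SC basis.

A degenerate exchange is a *loop exchange* if the incoming arc lies on a loop of the new basis. This happens exactly when the outgoing arc lies on the predecessor paths of both ends of the incoming arc [4, Corollary 1]. A loop exchange is therefore recognized during the ratio test.

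Part (a) of the next remark is the uniform convergence of [4, Theorem 4].

**Remark 2:** Let a degenerate exchange have incoming arc $e=(v,w)$ with reduced cost $V>0$, and let it change the labels from $y$ to $y'$.

(a) We have $y'\le y$.

(b) If it is not a loop exchange, every loop of the new basis is a loop of the old basis.

(c) If it is a loop exchange, let $C$ be the new loop, read as a closed walk at $v$. Then $0<g(C)<1$ and $\varphi_C(y_v)=V$. The new label $y'_v=y_v-V/g(C)$ is the root of $C$.

**Proof:** The flow does not change, so the mirror of $e$ is not residual. By Theorem 1, $e$ is therefore the new pointer of $v$. Every other new pointer was basic before the exchange and is tight for $y$.

Thus $\delta=y-y'$ satisfies $\delta_0=0$ and $\delta_v=V+a_e\delta_w$, and $\delta_i=a_f\delta_j$ for every other new pointer $f=(i,j)$. All loops have gain less than 1. Following the pointers therefore expresses each $\delta_i$ as a convergent sum of nonnegative terms, which proves (a).

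A new loop that avoids $e$ consists of old basic arcs, and only one of its two orientations has gain less than 1. This proves (b). In (c), every arc of $C$ except $e$ is tight for $y$, so $\varphi_C(y_v)=V$. All arcs of $C$ are tight for $y'$, so $\varphi_C(y'_v)=0$. ∎

## 5. THE NEW ALGORITHM

### 5.1 Fundamental Definitions

A *pricing step* selects one of the $m$ arcs. The steps are grouped into consecutive *stages* of $K$ steps. A pricing rule is *$K$-fair* if every arc is selected at least once in every stage. The rule may be randomized and may depend in any way on the data and on the past. It may not depend on future outcomes of the random test below.

Put $\varepsilon=1/(6nK)$.

**The Algorithm**

1. Begin with an SC basis and its labels.
2. If no arc is profitable, stop. Otherwise let the pricing rule select an arc. If that arc is basic, or its residual arc is not profitable, repeat instruction 2.
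3. Determine the outgoing arc by the SC rule. If there is no blocking arc, stop, since the problem is unbounded.
4. If the exchange is a loop exchange, call it a *proposal*. *Accept* it with probability $\varepsilon$, independently of the past. If it is *declined*, return to instruction 2.
5. Execute the exchange and return to instruction 2.

Without instruction 4 this is the SC algorithm. The stopping test needs no separate scan, since it can be recognized once all arcs have been priced without finding a profitable one.

A *run* is a maximal sequence of pricing steps during which the flow does not change. It ends with a nondegenerate exchange or with termination. We now study a single run, starting from its first stage boundary. During the run the residual arcs are fixed, and the labels never increase.

### 5.2 Periods Without Loop Exchanges

A period of the run is *quiet* if all its proposals are declined. We first show that a violated closed walk forces a useful proposal to appear in a quiet period.

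**Remark 3:** Consider a quiet period of at least $\ell\ge1$ stages, with initial labels $y^a$ and final labels $y^b$. Let $W$ be a walk of $\ell$ arcs from $u$ to $z$, and suppose

$$\theta=y^b_u-W(y^a_z)>0 .$$

Then some arc of $W$ is a proposal during the period and satisfies

$$\gamma(Q)V\ge\frac{\theta}{2\ell},\qquad Q(y_v-V)\le y^b_u-\frac\theta2 .$$

Here $Q$ is the part of $W$ before that arc, $v$ is the tail of the arc, and $V$ and $y_v$ are taken at the time of the proposal.

**Proof:** Write $W=e_1\cdots e_\ell$ and $Q_k=e_1\cdots e_{k-1}$. For each $k$, consider the moment just after $e_k$, or the arc of which it is the mirror, is priced in stage $\ell-k+1$. Let $v_k$ be the tail of $e_k$. At that moment let $V_k$ be the reduced cost of $e_k$, and put

$$x'_k=Q_k(y_{v_k}),\qquad x_k=Q_k(y_{v_k}-V_k)=x'_k-\gamma(Q_k)V_k .$$

We have $V_k\le0$ unless $e_k$ was a declined proposal.

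The number $x_k$ is the value of $e_1\cdots e_k$ at the label of the head of $e_k$. Since labels never increase,

$$x_\ell\le y^b_u-\theta,\qquad x_{k-1}\le x'_k,\qquad x'_1\ge y^b_u .$$

Let $k^*$ be the largest index with $x'_{k^*}>y^b_u-\theta/2$. Then $x_k\le y^b_u-\theta/2$ for all $k\ge k^*$, and

$$\sum_{k\ge k^*}\gamma(Q_k)V_k\ \ge\ x'_{k^*}-x_\ell\ >\ \theta/2 .$$

A largest term of this sum gives the required arc. ∎

A *block* consists of $3n$ consecutive stages.

**Remark 4:** Consider a quiet block during which the run does not end. Let $t$ be the label of a node $u$ after the first $n$ stages. Let $Z$ be a short closed walk at $u$ with $\varphi=\varphi_Z(t)>0$. Then the block contains a proposal, with tail $v$ and reduced cost $V$, for which some walk $Q$ from $u$ to $v$ with fewer than $2n$ arcs satisfies

$$\gamma(Q)V\ge\frac{\varphi}{8n},\qquad Q(y_v-V)\le t-\frac\varphi4 . \tag{1}$$

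**Proof:** Let $t'\le t$ be the label of $u$ at the end of the block. If $t'\ge t-\varphi/2$, apply Remark 3 to $Z$ and the last $2n$ stages. In this case $\theta=t'-Z(t)\ge\varphi/2$.

Otherwise, follow the pointers of the final basis from $u$ to the first node $z$ that is node 0 or lies on a loop. This path $P$ has at most $n$ arcs. By Remark 2(b), the label of $z$ is constant throughout the block, so $P(y_z)=t'$. In particular $P$ is not empty, since $t'\ne t$. Apply Remark 3 to $P$ and the first $n$ stages, with $\theta=t-t'>\varphi/2$. ∎

Suppose that the proposal of Remark 4 is accepted instead of declined. Let $C$ be its loop and $y'_v$ the new label of $v$, and put

$$d=\gamma(Q)(y_v-y'_v)=\gamma(Q)V/g(C).$$

Then (1) and Remark 2(c) give

$$Q(y'_v)\le t-\frac\varphi4-\bigl(1-g(C)\bigr)d . \tag{2}$$

### 5.3 Epochs and Rounds

We divide the run into epochs, and each epoch into rounds. The division is used only in the analysis.

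At the start of an *epoch*, let $g$ be the largest slope of a violated short closed walk, over all nodes. If no such walk has positive slope, no further epoch is started. Otherwise $0<g<1$. A walk of positive slope that is not violated never becomes violated later in the run. Hence, from this time on,

$$\text{every violated short closed walk has slope at most } g. \tag{3}$$

By Remark 2(c), this applies to the loop of every proposal.

Consider each node $u$ at which some violated short closed walk has slope greater than $g/2$. Among those walks let $Z_u$ have the smallest root, and call this root $r_u$. The epoch ends with the first round after which $y_u\le r_u$ for all these nodes. The value of $g$ is thus at least halved from one epoch to the next. By Remark 1, there are $O(m\log m)$ epochs.

A *round* has two parts. Let $\bar y$ be the labels at its start. Let $F_u$ be the maximum of 0 and the numbers $\varphi_Z(\bar y_u)$, over all short closed walks $Z$ at $u$. The first part consists of whole blocks and lasts until all of the following tasks have been completed.

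*Task A$(u)$*, for each $u$ with $r_u$ defined and $\bar y_u>r_u$. Either $y_u\le r_u$ is reached, or a proposal is accepted that satisfies

$$\gamma(Q)V\ge\frac{g\sigma}{16n},\qquad Q(y'_v)\le r_u+\sigma-\bigl(1-g(C)\bigr)d \tag{4}$$

for some $\sigma>0$ and some walk $Q$ of fewer than $2n$ arcs from $u$ to its tail $v$. The symbols $V$, $C$, $y'_v$ and $d$ have the same meaning as in (2).

*Task B$(u)$*, for each $u$ with $F_u>0$. A moment is reached at which some walk $Q$ of fewer than $2n$ arcs, from $u$ to a node $v$, satisfies

$$Q(y_v)\le\bar y_u-\frac{F_u}{32ng}.$$

The second part consists of $2n$ successive *sweeps*. A sweep consists of whole stages and lasts until every residual arc has been satisfied at some moment within it.

If the run ends, the current round and epoch end with it. All other rounds are called *complete*.

**Remark 5:** Given any past, the expected length of a round is $O(n\varepsilon^{-1}\log m)$ stages. A complete round has the following properties.

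(a) For every walk $W$ from $u$ to $z$ with at most $2n$ arcs, the final label of $u$ is at most $W(y_z)$. Here $y_z$ may be taken at any time up to the start of the second part.

(b) The label of each node $u$ falls during the round by at least $F_u/(32ng)$.

**Proof:** For (a), take the arcs of $W$ from last to first, one in each sweep, and use the fact that labels never increase. Property (b) follows from (a) and Task B$(u)$.

To bound the length, fix the past at the start of a block. Also fix any random choices that belong to the pricing rule. The continuation in which all proposals of the block are declined is then determined. Call it the *quiet branch*.

The block contains at most $3nK=1/(2\varepsilon)$ proposals. So the algorithm follows the whole quiet branch with probability at least $1/2$. For any specified proposal of that branch, the algorithm follows the branch up to that proposal and accepts it with probability at least $\varepsilon/2$.

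We claim that, for each unfinished task, the block completes the task or ends the run with probability at least $\varepsilon/2$. This is clear if the run ends on the quiet branch. Otherwise, let $t\le\bar y_u$ be the label of $u$ after $n$ stages of that branch.

Consider Task A$(u)$. If $t\le r_u$, the quiet branch completes it. Otherwise put $\sigma=t-r_u$, so that $\varphi_{Z_u}(t)>g\sigma/2$. Accepting the proposal of Remark 4 then gives (4), by (1) and (2).

Consider Task B$(u)$, and let $Z$ attain $F_u$. If $t\le\bar y_u-F_u/(2g)$, the quiet branch completes the task with $Q$ empty. Otherwise (3) gives $\varphi=\varphi_Z(t)\ge F_u/2$. Accept the proposal of Remark 4. There are two cases.

- If $g(C)\le1/2$, then (1) and (3) give $(1-g(C))d\ge d/2\ge\varphi/(16ng)$.
- If $g(C)>1/2$, then $g>1/2$, and so $\varphi/4\ge\varphi/(16ng)$.

In both cases (2) gives $Q(y'_v)\le\bar y_u-F_u/(32ng)$. This proves the claim.

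There are at most $2n$ tasks. The probability that the first part is unfinished after $s$ blocks is therefore at most $2n(1-\varepsilon/2)^s$. Its expected length is $O(\varepsilon^{-1}\log n)$ blocks.

In each stage, a given residual arc is satisfied at some moment, or the run ends, with probability at least $\varepsilon$. Hence a sweep has expected length $O(\varepsilon^{-1}\log m)$ stages. Adding the two parts gives the stated bound. ∎

### 5.4 Convergence Properties

It remains to bound the number of rounds. This bound holds for every outcome of the random tests.

Consider an epoch with $T\ge3$ rounds. Some node $u$ still has $y_u>r_u$ at the end of round $T-1$. Fix this node, and let $\hat y$ be the labels at the end of round $T-2$. In each of the rounds $1,\dots,T-2$, Task A$(u)$ was completed by accepting a proposal. Choose one such proposal in each of these rounds, and call it a *hit* at its tail $v$.

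**Remark 6:** Let a hit create the loop $C$ and lower the label of $v$ from $y_v$ to $y'_v$. Then

$$g(C)\ge\frac{g}{32n},\qquad y'_v-\hat y_v\le16n\,(y_v-y'_v).$$

**Proof:** Apply Remark 5(a) to round $T-1$ and the walk $Q$ of (4). This gives $Q(\hat y_v)>r_u$. Therefore

$$0\le\gamma(Q)(y'_v-\hat y_v)=Q(y'_v)-Q(\hat y_v)<\sigma-\bigl(1-g(C)\bigr)d . \tag{5}$$

By (3) and (4), $d=\gamma(Q)V/g(C)\ge\sigma/(16n)$. Hence $\gamma(Q)(y'_v-\hat y_v)<\sigma\le16nd$, which is the second inequality.

The first inequality is clear if $g(C)>1/2$. Otherwise (5) gives $d<2\sigma$, and then (4) gives $g(C)=\gamma(Q)V/d\ge g/(32n)$. ∎

For each node $v$, let $E_v$ be the set of arcs that lie on a violated simple cycle of positive slope through $v$. Here the cycle is read as a closed walk at $v$. The set $E_v$ never grows during the run, and it has at most $2m$ elements.

Let $L$ be the least integer with

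$$\left(1+\frac1{16n}\right)^{L-2}\ge2048n^3 .$$

Thus $L=O(n\log n)$.

**Remark 7:** Number the hits at a node $v$ within one epoch in order of time. Suppose that hits $j$ and $k=j+L$ both exist. Then $E_v$ loses an arc between the moment just before hit $j$ and the start of the round that contains hit $k$.

**Proof:** Let $t_i$ be the label of $v$ just after hit $i$, and put $\rho_i=t_i-\hat y_v\ge0$. Remark 6 gives $\rho_i\le16n(\rho_{i-1}-\rho_i)$. Hit $k$ lowers the label strictly, so $\rho_{k-1}>0$. By the choice of $L$,

$$\rho_j\ge\rho_{j+1}\ge2048n^3\rho_{k-1}>0 . \tag{6}$$

Let $\tau$ be the label of $v$ at the start of the round that contains hit $k$, and let $F$ be the value of $F_v$ for that round. We have $\tau-\hat y_v\le\rho_{k-1}$. Remark 5(b) therefore gives

$$F\le32ng\,\rho_{k-1}. \tag{7}$$

Let $C$ be the loop created by hit $j$. Its root is $t_j$. Put

$$S=-\varphi_C(\tau)=g(C)(t_j-\tau).$$

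By (6), $t_j-\tau\ge\rho_j/2$. Remark 6, (6) and (7) then give

$$S\ge\frac{g\rho_j}{64n}>0,\qquad S\ge F,\qquad t_j-\tau\le\frac{32nS}{g}. \tag{8}$$

We next distribute $S$ over the arcs of $C$. For a node $w$ that can reach $v$ by a walk, let $h_w$ be the minimum of $P(\tau)$ over the simple paths $P$ from $w$ to $v$. In particular $h_v=\tau$. For an arc $e=(w,z)$ between such nodes, put

$$s_e=c_e+a_eh_z-h_w .$$

Let $D=e_1\cdots e_\ell$ be any simple cycle at $v$, and let $z_i$ be the head of $e_i$. Define $S_0(D)=0$ and

$$S_i(D)=(e_1\cdots e_i)(h_{z_i})-\tau=\sum_{q\le i}\gamma(e_1\cdots e_{q-1})\,s_{e_q}.$$

Then $S_\ell(D)=-\varphi_D(\tau)$, and

$$-F\le S_i(D)\le S_\ell(D)\qquad(1\le i\le\ell). \tag{9}$$

For the lower bound, note that $e_1\cdots e_i$ followed by a path attaining $h_{z_i}$ is a short closed walk at $v$. For the upper bound, note that the rest of $D$ is a simple path from $z_i$ to $v$. The lower bound also holds for $i=0$.

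The terms for $C$ add up to $S$. Hence some arc $e$ of $C$ satisfies $\alpha s_e\ge S/n$, where $\alpha$ is the gain of the part of $C$ before $e$. Let $i$ be its position in $C$. This arc belongs to $E_v$ just before hit $j$. We show that it lies on no simple cycle at $v$ that is violated at $\tau$.

Suppose that $C'$ is such a cycle. Let $i'$ be the position of $e$ in $C'$, and let $\alpha'$ be the gain of the part before it. By (9), $S_{i'}(C')<0$ and $S_{i'-1}(C')\ge-F$. Hence $\alpha's_e\le F$, and

$$\lambda=\alpha'/\alpha\le nF/S .$$

Let $W$ follow $C'$ up to and including $e$, and then follow the rest of $C$. This is a closed walk at $v$ with at most $2n$ arcs. Its gain is $\lambda\gamma(C)\le\lambda$, and

$$W(\tau)-\tau=S_{i'}(C')+\lambda\bigl(S-S_i(C)\bigr)\le\lambda(S+F)\le2\lambda S .$$

Hit $j$ occurs in the first part of its round, and hit $j+1$ occurs in a later round. Remark 5(a) therefore gives $t_{j+1}\le W(t_j)$. Using (8) and then (7), we obtain

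$$t_{j+1}-\tau\le\lambda\left(2S+\frac{32nS}{g}\right)\le\frac{34n^2F}{g}\le1088n^3\rho_{k-1}.$$

It follows that $\rho_{j+1}\le1089n^3\rho_{k-1}$, which contradicts (6). ∎

We can now prove the main result.

**Theorem 2:** Consider a GN problem with positive multipliers, an initial SC basis, and any $K$-fair pricing rule. The algorithm of Section 5.1 visits only SC bases and is uniformly converging. Given any past, the expected number of pricing steps in a run is

$$O(n^4mK^2\log^3m).$$

The same bound holds for the expected number of degenerate pivots in the run.

**Proof:** The first assertions are Theorem 1 and Remark 2(a).

Consider an epoch with $T\ge3$ rounds, during which $E_v$ loses $b_v$ arcs. Apply Remark 7 with $j=1,L+1,2L+1,\dots$. The corresponding time intervals are disjoint, so there are at most $L(b_v+1)$ hits at $v$. There are $T-2$ hits in all, and hence

$$T\le2+L\Bigl(n+\sum_vb_v\Bigr).$$

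This inequality is trivial when $T\le2$.

The sets $E_v$ lose at most $2mn$ arcs in total during the run, and there are $O(m\log m)$ epochs. The number of rounds is therefore at most

$$O(Lnm\log m)=O(n^2m\log^2m).$$

By Remark 5, each round takes an expected $O(n^2K\log m)$ stages, and each stage has $K$ steps. The product of these three quantities is the stated bound.

Finally, suppose that no violated short closed walk has positive slope. Then no proposal can occur in the rest of the run. Suppose that the run continues for $n+1$ more stages, and that some label $y_u$ falls during the last of them. Take the pointer path from $u$ in the final basis, as in the proof of Remark 4. Remark 3, applied to this path and the first $n$ stages, produces a proposal, which is impossible.

Thus no label changes in stage $n+1$. Every arc is then priced in that stage and found not to be profitable, so the algorithm has stopped. This last period adds only $O(nK)$ steps. ∎

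## 6. COMPUTATIONAL CONSEQUENCES

Cyclic pricing has $K=m$, and Theorem 2 then gives $O(n^4m^3\log^3m)$ steps. The same bound holds if the arcs are reordered arbitrarily before each pass.

Any other pricing heuristic can be made $2m$-fair by alternating its steps with cyclic steps. Its loop exchanges must also pass through instruction 4. The only extra work in that instruction is a random test, although a declined proposal wastes one ratio test.

Pricing can also be done without any memory.

**Corollary 1:** Put $K=\lceil m\ln(6nm)\rceil$ and $\varepsilon=1/(6nK)$. At each SC basis, give weight $\varepsilon$ to each profitable arc that yields a loop exchange, and weight 1 to every other profitable arc. Choose the incoming arc with probability proportional to its weight, and use the SC rule for the outgoing arc. Then the expected number of pivots in a run is $O(n^4m^3\log^5m)$.

**Proof:** These pivots have the same distribution as those of the algorithm of Section 5.1 when each pricing step selects an arc uniformly and independently.

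A stage misses a given arc with probability at most $1/(6nm)$. So, with probability at least $1/2$, all $3n$ stages of a block contain every arc. This event is independent of the past and of the acceptance tests. The proof of Remark 5 therefore holds with its success probabilities halved.

Remarks 6 and 7 use only the definition of a round and its properties, so they are unchanged. In the last period of the proof of Theorem 2, merge each stage that misses an arc with the next stage. Remark 3 does not depend on the lengths of the stages, and $n+1$ merged stages take an expected $O(nK)$ steps. The bound of Theorem 2 now applies with the stated $K$. ∎

When $b=0$ and all capacities are infinite, the whole computation is a single run. Given an initial SC basis, Corollary 1 then decides any system of inequalities $y_i\le c_e+a_ey_j$ with $a_e>0$ in an expected strongly polynomial number of pivots. The system may contain cycles of any gain and may be infeasible.

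## 7. LIMITS OF GENERALITY

We first show that instruction 4 cannot be omitted from Theorem 2.

**Theorem 3:** For every $q\ge2$, there is a GN problem with $n=3q+3$ and $m=9q+9$, together with an SC basis and an $m$-fair pricing rule, on which the unmodified SC algorithm makes at least $(2q+3)(2^q-2)$ consecutive degenerate pivots.

**Proof:** Take $b=0$ and infinite capacities, and put $M=2^q+1$. There are three *ladders*, indexed by $i$ modulo 3. Ladder $i$ has nodes $v_{i,1},\dots,v_{i,q}$ and a head $H_i=v_{i,q+1}$. Its arcs are as follows.

- For each $k\le q$, two *rungs* go from $v_{i,k}$ to $v_{i,k+1}$, with costs $0$ and $2^{k-1}$.
- For each $k\le q$, an *exit* goes from $v_{i,k}$ to $H_{i-1}$, with cost $2^q$.
- The arcs $(H_i,H_{i-1})$ and $(H_i,H_{i+1})$ have cost 0.
- A *closing arc* $(H_i,v_{i,1})$ has cost 0.

The closing arcs have multiplier $M/(M+1)$. All other multipliers are 1.

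The zero flow is optimal, so every pivot is degenerate. The residual arcs are the original arcs. By Theorem 1, each pivot therefore replaces the pointer at the tail of the incoming arc.

A loop in ladder $i$ whose rungs have total cost $\kappa$ gives $H_i$ the label $M\kappa$. Let *state* $(i,\kappa)$ denote an SC basis with three properties:

- Ladder $i-1$ is a loop with total $\kappa$.
- Ladder $i+1$ is a loop with total $\kappa+1$.
- In ladder $i$, the head points to $H_{i+1}$, and all other nodes point along rungs.

Suppose $1\le\kappa\le2^q-2$. Call a rung of ladder $i$ *selected* if it is the one prescribed by the binary expansion of $\kappa-1$. Price the arcs in the following order.

1. For $k=1,\dots,q$, price the exit of $v_{i,k}$ and then its unselected rung. The exit enters, because $M\kappa+2^q<M(\kappa+1)$. The rung is then not profitable, because its head still has label at least $M(\kappa+1)$.
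2. Price $(H_i,H_{i-1})$ and $(H_{i+1},H_{i-1})$. Both enter.
3. For $k=q,\dots,1$, price the selected rung of $v_{i,k}$. It enters, because it lowers the label from $M\kappa+2^q$ to at most $M\kappa+2^q-1$.
4. Price the closing arc of ladder $i$. Its reduced cost is $M/(M+1)$, so it enters.

These $2q+3$ pivots lead to state $(i+1,\kappa-1)$. The arcs priced are those leaving nodes of ladder $i$, except that $(H_{i+1},H_{i+2})$ replaces $(H_i,H_{i+1})$. Three successive transitions therefore price every arc exactly once. Starting from $\kappa=2^q-2$ proves the theorem. ∎

The pricing order in this example changes from one stage to the next. Theorem 3 makes no assertion about a fixed cyclic order.

Theorem 2 has three limitations. It concerns one degenerate run at a time and gives no polynomial bound on the number of nondegenerate pivots. It needs positive multipliers, because Remark 2(a) fails for columns whose two entries have the same sign [4, Section 7]. Finally, its bound is an expectation over the random tests, and we do not know whether a deterministic test can replace instruction 4 for all fair pricing rules.

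## REFERENCES

1. A. E. Black, S. Kafer, and L. Sanità (2026). Escaping Degeneracy by Following Shadow Edges. arXiv:2610.12130.

2. W. H. Cunningham (1979). Theoretical Properties of the Network Simplex Method. *Math. Oper. Res.* 4, 196–208.

3. D. Dadush, Z. K. Koh, B. Natura, and L. A. Végh (2020). An Accelerated Newton–Dinkelbach Method and its Application to Two Variables Per Inequality Systems. arXiv:2004.08634.

4. J. Elam, F. Glover, and D. Klingman (1977). A Strongly Convergent Primal Algorithm for Generalized Networks. Research Report CCS 288, University of Texas at Austin. Journal version in *Math. Oper. Res.* 4 (1979), 39–59. Theorem and section numbers refer to the report.

5. T. D. Hansen, H. Kaplan, and U. Zwick (2014). Dantzig's Pivoting Rule for Shortest Paths, Deterministic MDPs, and Minimum Cost to Time Ratio Cycles. *Proc. ACM-SIAM Symposium on Discrete Algorithms*.

6. D. S. Hochbaum and J. Naor (1994). Simple and Fast Algorithms for Linear and Integer Programs with Two Variables per Inequality. *SIAM J. Comput.* 23, 1179–1192.

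7. K. Kukharenko and L. Sanità (2023). On the Number of Degenerate Simplex Pivots. arXiv:2311.15799.

8. O. Madani (2002). On Policy Iteration as a Newton's Method and Polynomial Policy Iteration Algorithms. *Proc. AAAI*.

9. J. B. Orlin (1985). On the Simplex Algorithm for Networks and Generalized Networks. *Math. Programming Study* 24, 166–178.

10. I. Post and Y. Ye (2015). The Simplex Method is Strongly Polynomial for Deterministic Markov Decision Processes. *Math. Oper. Res.* 40, 859–868.

11. T. Radzik (1998). Fractional Combinatorial Optimization. In *Handbook of Combinatorial Optimization*, Vol. 1, Kluwer.

12. H. Zhong and Y. Ye (2026). Policy Iteration Is Not Polynomial for Deterministic Markov Decision Processes: The Price of Algorithmic Anarchy. arXiv:2609.40147.

13. Strongly Polynomial Multi-Switch Policy Iteration via Cycle Gating (2026). Preprint, arXiv:2612.19503.
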